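# THE UNCLIPPED RLHF REWARD CERTIFIES UTILITY: LINEAR DISTORTION BEYOND KL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from human feedback (RLHF) compresses the comparisons of many users into one Bradley–Terry reward. When the comparisons are drawn from the reference policy, maximizing this reward in a Kullback–Leibler (KL) ball is known to lose a factor of at most $2.526\,\kappa(\beta)$ in average utility. Here $\beta$ is the temperature and $\kappa(\beta)\sim\beta/2$. The proof uses the exponential form of the KL optimum to avoid estimating the size of the reward. We ask what that size says about utility. For a single output, the reward can exceed $\beta$ times the mean utility by an unbounded factor. We show that the factor is at most $8$ on average under every policy whose density relative to the reference is nondecreasing in the reward. Consequently, unclipped RLHF has distortion at most $8\kappa(\beta)$ under every divergence that satisfies data processing, even when many prompts share one budget. We also characterize the increasing transformations of the reward that retain linear distortion. Finally, we construct an $f$-divergence whose distortion constant is at least $2\sqrt2$. Linear distortion is therefore universal, while the constant known for KL is not.

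## 1 INTRODUCTION

An RLHF pipeline fits a scalar reward to pooled comparisons and maximizes it near a reference policy. When users disagree, the fitted reward differs from their average utility. Gölz et al. (2025) measure the resulting loss by distortion, the best feasible average utility divided by that of the learned policy. They show that distortion of order $\beta$ is unavoidable.

Two results attain this order when the comparisons are drawn from the reference. Oko et al. (2026) clip the reward to a short interval, on which it can be compared with utility. Anonymous (2026) removes the clipping and proves the bound $C_0\kappa(\beta)$, with $C_0<2.526$, in every KL ball. That proof exploits a match between the two stages: the KL optimum is an exponential tilt, and Bradley–Terry odds are exponential in the reward. Neither argument shows that large rewards reflect large utilities.

We study this question directly: *if a policy collects a large unclipped reward, must it deliver comparable utility?* The answer bears on whether linear distortion belongs to the fitted reward or to its pairing with KL. For arbitrary policies the answer is no. An output can have reward close to $\beta$ although $\beta$ times its mean utility is $O(\log\beta)$ (Appendix D). A trust-region optimizer, however, cannot upweight an output without upweighting every higher-reward output at least as much. We show that this property alone limits the overstatement to a universal constant.

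### 1.1 Our Contributions

- **Calibration of the unclipped reward.** Every reward-monotone policy has expected reward, measured from the minimum reward, at most $8\beta$ times its average utility (Theorem 1).
- **Linear distortion beyond KL.** Distortion is at most $8\kappa(\beta)$ in every trust region closed under a simple pooling operation (Theorem 2). This includes all $f$-divergence and Rényi balls. The bound extends to budgets shared across prompts. Changing the reference costs a factor $R$, the spread of the density ratio, compared with $R^2$ in Anonymous (2026) (Corollary 6).
- **A characterization of safe reward shaping.** A transformation $\psi$ keeps distortion linear over all these regions exactly when $c\min\{t,1\}\le\psi(t)\le Ct$ for some $c,C>0$ (Theorem 7).
- **A separation from KL.** One fixed $f$-divergence has distortion constant at least $2\sqrt2>C_0$ at every positive finite budget (Theorem 8).

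### 1.2 Related Work

**Distortion of alignment.** Pooled Bradley–Terry fitting ranks outputs by Borda score (Siththaranjan et al., 2024), and Borda has linear distortion (Oko et al., 2026; Alipour & Goyal, 2026). The closest works are Oko et al. (2026) and Anonymous (2026). From the first we take the normalization by a virtual zero-utility output and the idea of sandwiching the reward, which they carry out for a truncated reward. From the second we take the pointwise upper bound on utility and the use of a convex function of win rates to bound utility from below. Those bounds already handle regions whose optimizer depends only on the ranking, such as total-variation balls. Under $\chi^2$, Hellinger and finite-order Rényi constraints, the optimizer depends on reward gaps. For a single KL ball without mismatch, the constant $C_0$ remains better than ours.

**Other divergences and overoptimization.** Replacements for KL have been studied for diversity and statistical efficiency (Wang et al., 2024; Huang et al., 2025; Wu et al., 2026), and Wang et al. (2026) study reward shaping under KL. Optimizing a proxy reward can reduce true reward (Gao et al., 2023), and heavy-tailed errors permit unbounded proxy reward with no utility gain (Kwa et al., 2024). We bound the ratio of proxy reward to utility when the error comes from pooling users.

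**Tournament scores.** The theorems of Landau (1953) and Moon (1963) characterize feasible win rates by majorization. Joe (1988) and Aldous & Kolesnik (2018) connect this condition to the Bradley–Terry model. Our proof uses the slack in these classical inequalities to measure distances between rewards.

## 2 Population Model and Main Results

We use the model of Anonymous (2026). There is a finite set $\mathcal X=\{1,\dots,m\}$ of alternatives and a full-support reference $\mu$. A user has a random utility vector $u\in[0,1]^m$ with mean $f$, and $\mathbb E_\mu f>0$. Write
$$\sigma(t)=\frac1{1+e^{-t}},\qquad g(t)=4\sigma(t)-2=2\tanh(t/2),\qquad \kappa=\kappa(\beta)=\frac{\beta}{g(\beta)}.$$

**Reward fitting.** Pairs are drawn from $\mu\otimes\mu$, and $x$ beats $y$ with probability $p_{xy}=\mathbb E_u\sigma(\beta(u_x-u_y))$. The reward $r$ maximizes $\sum_{x,y}\mu_x\mu_yp_{xy}\log\sigma(r_x-r_y)$. It is finite and unique up to a shift. As in Oko et al. (2026), we fix the shift by
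$$\mathbb E_{y\sim\mu}\sigma(r_y)=\mathbb E_{u,\,y\sim\mu}\sigma(\beta u_y)=:\tfrac12+P. \tag{1}$$
Then $P>0$, and Section 3.1 shows that $r\ge0$. Put $\hat r=r+4P$. These shifts are used only in the analysis.

**Monotone policies.** A policy $q$ is *reward-monotone* if $r_x>r_y$ implies $q_x/\mu_x\ge q_y/\mu_y$. Examples are exponential tilts, best-of-$n$ sampling, and rejection sampling above a reward threshold.

**Theorem 1** (Calibration)**.** *For every instance and every $\beta>0$:*

*(a) every alternative satisfies $\beta f_x\le\kappa\,\hat r_x$;*

*(b) every reward-monotone policy satisfies $\mathbb E_q\hat r\le8\beta\,\mathbb E_qf$.*

In particular, $\beta\,\mathbb E_qf\ge(\mathbb E_qr-\min_xr_x)/8$. The right-hand side does not depend on the shift and can be computed from the reward model and the policy.

**Trust regions.** *Pooling* two alternatives $x,y$ redistributes their total mass $\pi_x+\pi_y$ in the proportions $\mu_x:\mu_y$. A nonempty compact set $\mathcal B$ of policies is *admissible* if it is closed under pooling. Convexity is not required.

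Pooling is a Markov kernel that fixes $\mu$. Hence $\{\pi:D(\pi\|\mu)\le\tau\}$ is admissible for every lower semicontinuous divergence satisfying data processing. This includes the Rényi divergences and every $f$-divergence
$$D_\varphi(\pi\|\mu)=\sum_x\mu_x\varphi(\pi_x/\mu_x),\qquad \varphi\text{ convex},\quad\varphi(1)=0,\quad\varphi(0)=\varphi(0^+).$$
Finite unions and nonempty intersections of admissible sets are admissible.

**Distortion.** For any $q\in\arg\max_{\pi\in\mathcal B}\mathbb E_\pi r$, let $V=\max_{\pi\in\mathcal B}\mathbb E_\pi f$ and $\mathrm{dist}=V/\mathbb E_qf$.

**Theorem 2** (Linear distortion in every admissible region)**.** *For every instance, every admissible $\mathcal B$ and every reward maximizer,* $\mathrm{dist}\le8\kappa(\beta)$.

**Proof overview.** We write rewards and individual utilities as integrals over one coordinate, the probability of losing to a reference-drawn opponent. Each integrand is the reciprocal of a slope. Section 3 shows that the squared slope is, up to constants, a concave function of the loss rates. Fitting averages the loss rates, so Jensen's inequality compares the fitted slope with the users' slopes. Section 4 integrates this comparison under a monotone policy.

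## 3 A Comparison of Loss Curves

### 3.1 Rewards and Utilities as Integrals

For $v\in\mathbb R^m$, define the *loss curve* and its slope at height $z\in(0,1)$ by
$$L_v(t)=\sum_y\mu_y\sigma(v_y-t),\qquad \rho_v(z)=-L_v'\big(L_v^{-1}(z)\big).$$
The curve is a smooth decreasing bijection from $\mathbb R$ to $(0,1)$. Since $\sigma'=\sigma(1-\sigma)$, Jensen's inequality gives
$$0<\rho_v(z)\le z(1-z). \tag{2}$$

Define the fitted and individual loss rates, with index $0$ for a virtual zero-utility alternative:
$$\ell_x=L_r(r_x),\qquad \ell_x^u=L_{\beta u}(\beta u_x),\qquad \ell_0=L_r(0),\qquad \ell^u_0=L_{\beta u}(0).$$
The first-order conditions of the likelihood, together with (1), state that
$$\ell_x=\mathbb E_u\ell_x^u\qquad(x\in\mathcal X\cup\{0\}). \tag{3}$$
Nonnegative utilities give $\ell_x^u\le\ell_0^u$ and $\ell_0^u\ge1/2$. Thus $\ell_x\le\ell_0=1/2+P$, and $r_x\ge0$. Changing variables yields
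$$r_x=\int_{\ell_x}^{\ell_0}\frac{dz}{\rho_r(z)},\qquad \beta u_x=\int_{\ell_x^u}^{\ell_0^u}\frac{dz}{\rho_{\beta u}(z)}. \tag{4}$$

### 3.2 Comparing Slopes through Tournament Slack

For $A\subseteq\mathcal X$, the weight of comparisons that $A$ loses to its complement is
$$W_v(A)=\sum_{x\in A,\,y\notin A}\mu_x\mu_y\sigma(v_y-v_x)=\sum_{x\in A}\mu_xL_v(v_x)-\frac{\mu(A)^2}2. \tag{5}$$
The identity follows from $\sigma(t)+\sigma(-t)=1$. Taking $A=\mathcal X$ shows that loss rates have $\mu$-mean $1/2$. Define the *slack*
$$\Gamma_v(z)=z^2-2\sum_x\mu_x\big(z-L_v(v_x)\big)_+ .$$
The condition $\Gamma_v\ge0$ is the weighted Landau–Moon inequality. The next lemma determines how far it is from equality.

**Lemma 3** (Slack measures slope)**.** *For every $v$ and $z\in(0,1)$,*
$$\tfrac12\rho_v(z)^2\le\Gamma_v(z)\le4\rho_v(z)^2,\qquad \mu\{x:L_v(v_x)<z\}\le z+\sqrt{\Gamma_v(z)}.$$

The slack is concave in the vector of loss rates. Therefore (3) gives the central comparison
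$$\mathbb E_u\Gamma_{\beta u}(z)\le\Gamma_r(z)\le4\rho_r(z)^2. \tag{6}$$
Wherever the fitted curve is flat, most users' curves are flat too.

A flat stretch at height $z$ contributes to $\beta u_x$ only if $\ell_x^u<z$. To track this event, use the weight $\xi(\ell,z)=(1-\ell/z)_+$, which lies in $[0,1]$ and is convex in $\ell$. For a policy $q$, put
$$A_z=\{x:\ell_x<z\},\qquad Q(z)=q(A_z),\qquad \theta(z)=\frac12\Big(1-\frac{2\rho_r(z)}z\Big)_+ .$$

**Lemma 4** (Weight of a monotone policy)**.** *If $q$ is reward-monotone, then $\sum_xq_x\ell_x\le1/2$, and for every $z\in(0,1)$,*
$$\sum_xq_x\,\xi(\ell_x,z)\ge\theta(z)Q(z).$$

**Proof idea.** Cut the alternatives at $t=L_v^{-1}(z)$. Odds multiply across the cut, so $W_v$ factors, up to a constant, into one sum from each side. The same two sums control the slope, which gives Lemma 3. When the slack is small, members of $A_z$ lose almost only to each other. Their average loss rate is then about $z/2$, and a monotone policy can only lower that average. Appendix A gives both proofs.

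## 4 From Loss Curves to Utility

Comparison (6) is useful where $\rho_r(z)$ is small. At other heights we average a convex function of the loss rates. To combine the two estimates, define
$$\omega(z)=1+\max\{2,1/z\},\qquad \eta(z)=\frac{3z}{4(1-z)},$$
$$H(\ell,\ell')=\int_\ell^{\ell'}\big[\omega(z)+\xi(\ell,z)\eta(z)\big]dz,\qquad X_u(z)=\Big(\frac1{\sqrt{2\Gamma_{\beta u}(z)}}-\omega(z)-\eta(z)\Big)_+ .$$

**Lemma 5** (Utility bounds)**.** *The function $H$ is jointly convex on $\{0<\ell\le\ell'<1,\ \ell'\ge1/2\}$. For every user and alternative,*
$$\beta u_x\ge H(\ell_x^u,\ell_0^u)+\int_0^1\xi(\ell_x^u,z)X_u(z)\,dz. \tag{7}$$
*Moreover,*
$$\beta f_x\le4\kappa\,(P+\ell_0-\ell_x). \tag{8}$$

Inequality (8) is a weakened form of Anonymous (2026, Lemma 3). Appendix A proves both bounds.

*Proof of Theorem 1.* Part (a) follows from (8), because $|L_r'|\le1/4$ gives $\ell_0-\ell_x\le r_x/4$.

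For part (b), average (7) over users and $x\sim q$. Jensen's inequality, (3) and Lemma 4 bound the first term:
$$\sum_xq_x\mathbb E_uH(\ell_x^u,\ell_0^u)\ge\sum_xq_xH(\ell_x,\ell_0)\ge\int_0^{\ell_0}Q\,(\omega+\theta\eta)\,dz. \tag{9}$$

For the second term, fix $z$ with $Q(z)>0$ and omit it from the notation. The random variable $\sum_{x\in A_z}(q_x/Q)\,\xi(\ell_x^u,z)$ lies in $[0,1]$. By convexity of $\xi$, (3) and Lemma 4, its mean is at least $\theta$. Scale it down to a variable $Z\in[0,1]$ with mean exactly $\theta$. Hölder's inequality and (6) give
$$\theta\le\big(\mathbb E_u[Z\,\Gamma_{\beta u}^{-1/2}]\big)^{2/3}\big(\mathbb E_u[Z\,\Gamma_{\beta u}]\big)^{1/3}\le\big(\mathbb E_u[Z\,\Gamma_{\beta u}^{-1/2}]\big)^{2/3}(2\rho_r)^{2/3}.$$
Since $X_u\ge0$ and $X_u\ge(2\Gamma_{\beta u})^{-1/2}-\omega-\eta$, we obtain
$$\sum_xq_x\mathbb E_u[\xi(\ell_x^u,z)X_u]\ge Q\,\mathbb E_u[ZX_u]\ge Q\Big[\frac{\theta^{3/2}}{2\sqrt2\,\rho_r}-\theta(\omega+\eta)\Big]. \tag{10}$$
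The resulting bound is trivial when $Q=0$.

Integrate (10) over $(0,\ell_0)$, discard the nonnegative contribution of $[\ell_0,1)$, and add (9). The terms containing $\eta$ cancel:
$$\beta\,\mathbb E_qf\ge\int_0^{\ell_0}Q\Big[(1-\theta)\omega+\frac{(2\theta)^{3/2}}{8\rho_r}\Big]dz.$$
We have $\theta\le1/2$, and Bernoulli's inequality gives $(2\theta)^{3/2}\ge1-3\rho_r/z$. Also $4\omega-3/z\ge6$. Hence
$$8\beta\,\mathbb E_qf\ge\int_0^{\ell_0}Q\Big[\frac1{\rho_r}+6\Big]dz=\mathbb E_qr+6\Big(\ell_0-\sum_xq_x\ell_x\Big)\ge\mathbb E_qr+6P\ge\mathbb E_q\hat r,$$
using (4) and Lemma 4. □

*Proof of Theorem 2.* Suppose $r_x>r_y$ and $q_x/\mu_x<q_y/\mu_y$. Pooling then moves positive mass from $y$ to $x$ and raises the expected reward. Every maximizer is therefore reward-monotone. For $\pi\in\mathcal B$, Theorem 1 gives
$$\beta\,\mathbb E_\pi f\le\kappa\,\mathbb E_\pi\hat r\le\kappa\,\mathbb E_q\hat r\le8\kappa\beta\,\mathbb E_qf.\qquad\square$$

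**Shared budgets and other references.** Consider finitely many prompts with positive weights and a common $\beta$. Each prompt $c$ has its own instance, a reward fitted from $\mu^c\otimes\mu^c$, and a full-support reference $\nu^c$. Rewards and utilities are averaged over prompts.

**Corollary 6.** *Let $\mathcal B$ be a nonempty compact set of conditional policies, closed under pooling relative to $\nu^c$ within each prompt $c$. Then every reward maximizer satisfies*
$$\mathrm{dist}\le8R\,\kappa(\beta),\qquad R=\max_c\max_{x,y}\frac{\nu_x^c/\mu_x^c}{\nu_y^c/\mu_y^c}.$$

This covers a budget on the average divergence, which the utility-optimal policy may divide among prompts differently from RLHF. For one prompt and KL, it improves the bound $C_0R^2\kappa$ of Anonymous (2026, Corollary 5) whenever $R\ge3.2$.

**Reshaping the reward.** Return to one prompt with reference $\mu$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\psi(0)=0$. Suppose the policy maximizes the expectation of $\psi(r_x-\min r)$. Let $\mathrm{dist}^\star_\psi(\beta)$ be its worst-case distortion over instances and admissible regions, and define
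$$\Xi(\psi)=\sup_{t>0}\frac{\psi(t)}t\cdot\sup_{t>0}\frac{g(t)}{\psi(t)}\in[1,\infty].$$

**Theorem 7** (Safe transformations)**.** *For every such $\psi$,*
$$\Xi(\psi)\le\sup_{\beta>0}\frac{\mathrm{dist}^\star_\psi(\beta)}{\kappa(\beta)}\le16\,\Xi(\psi).$$

Since $g(t)$ is comparable to $\min\{t,1\}$, this is the characterization in Section 1.1. Up to constants, the softly clipped reward is the flattest safe objective and the unclipped reward is the steepest. Appendix B proves Corollary 6 and Theorem 7.

## 5 A Lower Bound with a Chain of Alternatives

The KL guarantee does not transfer to all divergences with its constant intact.

**Theorem 8.** *The constant $8$ in Theorem 1(b) cannot be replaced by any number below $2\sqrt2$. Moreover, there is a single $f$-divergence $D_\varphi$ whose worst-case distortion at budget $\tau$ satisfies*
$$\limsup_{\beta\to\infty}\frac{\mathrm{dist}^\star_\varphi(\beta,\tau)}{\kappa(\beta)}\ge2\sqrt2\qquad\text{for every }0<\tau<\infty.$$

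**Mechanism.** All users agree on the order of a long chain of rare alternatives. A bare majority sees small steps along the chain, while the other users see very large steps. Pooling the two groups halves the frequency of upsets. In a finely spaced chain, that frequency scales as the inverse square of the step, so the fitted steps are $\sqrt2$ times the majority's steps.

One further alternative reaches the top of the fitted ranking with the support of the majority alone. It receives the full length of the stretched chain as reward, but only half the users gain utility on that scale. Its reward is thus overstated by a factor $2\sqrt2$. A piecewise linear $\varphi$ makes RLHF spend its budget there instead of on an alternative whose reward understates its scaled utility by a factor $\kappa$. Appendix C gives the proof.

## 6 Conclusion

The pooled Bradley–Terry reward can be badly inflated on individual outputs, yet it certifies a constant fraction of its value along every reward-monotone policy. This gives linear distortion for all data-processing trust regions and determines which reward transformations preserve it. We have not found the optimal constants in Theorems 1(b) and 2. Both lie between $2\sqrt2$ and $8$. The results assume exact population fitting with a free reward parameter for each alternative.

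## A Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Let $t=L_v^{-1}(z)$ and $A=\{x:v_x>t\}=\{x:L_v(v_x)<z\}$. Write $\alpha=\mu(A)$. By (5),
$$\Gamma_v(z)=(z-\alpha)^2+2W_v(A),$$
which proves the bound on $\alpha$.

Put $e_x=\sigma(-|v_x-t|)\in(0,1/2]$, $a=\sum_{x\in A}\mu_xe_x$ and $b=\sum_{y\notin A}\mu_ye_y$. Then
$$z=\alpha-a+b,\qquad \rho_v(z)=\sum_x\mu_xe_x(1-e_x)\in\Big[\frac{a+b}2,\ a+b\Big].$$
For $x\in A$ and $y\notin A$, multiplying odds gives
$$\sigma(v_y-v_x)=\frac{e_xe_y}{e_xe_y+(1-e_x)(1-e_y)}.$$
The denominator equals $\frac12+2(\frac12-e_x)(\frac12-e_y)$ and lies in $[\frac12,1]$. Thus $ab\le W_v(A)\le2ab$, and
$$\frac{\rho_v(z)^2}2\le a^2+b^2\le\Gamma_v(z)\le(a+b)^2\le4\rho_v(z)^2.\qquad\square$$

*Proof of Lemma 4.* Let $w=q/\mu$, and let $h_x$ be any nondecreasing function of $r_x$. Then $(w_x-w_y)(h_x-h_y)\ge0$ for all $x,y$, including reward ties. So $w$ and $h$ have nonnegative covariance under every distribution on $\mathcal X$. Taking $h=-\ell$ under $\mu$ gives $\sum_xq_x\ell_x\le1/2$.

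The second claim is trivial if $A_z$ is empty. Otherwise take $h_x=\xi(\ell_x,z)$ under $\mu(\cdot\mid A_z)$. The definition of $\Gamma_r$, which implies $\Gamma_r(z)\le z^2$, and Lemma 3 give
$$\sum_xq_x\xi(\ell_x,z)\ge Q(z)\,\frac{z^2-\Gamma_r(z)}{2z\,\mu(A_z)}\ge Q(z)\,\frac{z-\sqrt{\Gamma_r(z)}}{2z}\ge Q(z)\theta(z).\qquad\square$$

*Proof of Lemma 5.* Since $\omega=3$ on $[1/2,1)$, integration gives
$$H(\ell,\ell')=\int_\ell^{1/2}\omega\,dz+3\Big(\ell'-\frac12\Big)+\frac34\Big[(1-\ell)\log\frac{1-\ell}{1-\ell'}-(\ell'-\ell)\Big].$$
The first term is convex because $\omega$ is nonincreasing. The map $(s,s')\mapsto s\log(s/s')$ is jointly convex, and the other terms are affine.

Next we claim that
$$\frac1{\sqrt2\,(1-z)}\le\omega(z)+\eta(z)\le\frac1{z(1-z)}. \tag{11}$$
The lower bound follows from $\omega+\eta\ge\frac34+\eta=\frac3{4(1-z)}$. For the upper bound,
$$\frac1{z(1-z)}-\eta(z)=\frac1z+\frac1{4(1-z)}+\frac34.$$
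This is at least $1+1/z$. It is also at least $3$, since $\frac1z+\frac1{4(1-z)}\ge\frac94$ by Cauchy–Schwarz.

By (2), (11) and Lemma 3,
$$\frac1{\rho_{\beta u}}\ge\max\big\{\omega+\eta,\ (2\Gamma_{\beta u})^{-1/2}\big\}=\omega+\eta+X_u\ge\omega+\xi(\ell_x^u,z)(\eta+X_u).$$
Insert this in (4). To obtain (7), it remains to check that $\xi(\ell_x^u,z)X_u(z)$ vanishes outside $(\ell_x^u,\ell_0^u)$. For $z\le\ell_x^u$, the first factor is zero. For $z\ge\ell_0^u$, all of the user's loss rates are at most $z$, and they have mean $1/2$. Then $\Gamma_{\beta u}(z)=(1-z)^2$, and (11) gives $X_u(z)=0$.

For (8), concavity of $g$ gives $t\le\kappa g(t)$ on $[0,\beta]$. For $s,t\in[0,\beta]$ it follows that
$$s\le\kappa\,[g(s-t)+2g(t)].$$
Indeed, if $s\ge t$, bound $s-t$ and $t$ separately. If $s<t$, use $g(s-t)\ge-g(t)$ and $s\le\kappa g(t)$. Now take $s=\beta u_x$ and $t=\beta u_y$, and average over $u$ and $y\sim\mu$. The right-hand side becomes $4\kappa(\frac12-\ell_x+2P)$, which is (8). □

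## B Proofs of Corollary 6 and Theorem 7

*Proof of Corollary 6.* Fix a prompt. The pooling argument shows that a maximizer has the form $q_x=w_x\nu_x$, where $r_x>r_y$ implies $w_x\ge w_y$. The policy proportional to $w\mu$ is therefore reward-monotone. Let $k_-$ and $k_+$ be the minimum and maximum of $\nu_x/\mu_x$. Since $\hat r,f\ge0$, Theorem 1(b) gives
$$\mathbb E_q\hat r\le k_+\sum_x\mu_xw_x\hat r_x\le8\beta k_+\sum_x\mu_xw_xf_x\le8\beta\frac{k_+}{k_-}\,\mathbb E_qf.$$
Average over prompts and conclude as in Theorem 2. Prompt-dependent reward shifts do not change the maximizers. □

*Proof of Theorem 7.* **Upper bound.** Assume $\Xi<\infty$ and put $\bar r=r-\min r$. We have
$$\sup_s[\sigma(s+t)-\sigma(s)]=\tanh(t/4)\le g(t)/2\qquad(t\ge0).$$
Splitting $L_r(0)-L_r(r_x)$ at $\min r$ gives $4(\ell_0-\ell_x)\le\min r+2g(\bar r_x)$.

A maximizer $q$ of the shaped objective is reward-monotone because $\psi$ is strictly increasing. Its optimality gives $\mathbb E_\pi g(\bar r)\le\Xi\,\mathbb E_q\bar r$ for all $\pi\in\mathcal B$. By (8), $\Xi\ge1$ and Theorem 1(b),
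$$\beta\,\mathbb E_\pi f\le\kappa\big(4P+\min r+2\Xi\,\mathbb E_q\bar r\big)\le2\Xi\kappa\,\mathbb E_q\hat r\le16\,\Xi\kappa\beta\,\mathbb E_qf.$$

**Lower bound.** We adapt the three-alternative instance of Anonymous (2026, Section 5). Fix distinct $s,t>0$ and $\beta>\max\{s,t\}$. Set $u_b=0$ and $u_y=t/\beta$. Let $u_x=1$ with probability $g(s)/g(\beta)$, and $u_x=0$ otherwise. Then $r_b=0$. As $\mu_x,\mu_y\to0$, equation (3) gives $r_x\to s$ and $r_y\to t$.

Choose $m_x,m_y\in(0,1)$ with $m_y\psi(t)=(1+\delta)m_x\psi(s)$. Of $x$ and $y$, call the one with larger limiting reward $i$ and the other $j$. For small $\delta>0$ we have $m_i<m_j$. Set $\mu_i=\varepsilon^2$ and $\mu_j=\varepsilon$, and take the admissible region
$$\mathcal B=\{\mathrm{TV}(\pi,\mu)\le m_i\}\cup\{\mathrm{TV}(\pi,\mu)\le m_j,\ \pi\le\mu/\varepsilon\}.$$

As $\varepsilon\downarrow0$, the set of feasible pairs $(\pi_i,\pi_j)$ converges in Hausdorff distance to
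$$\{\pi_i,\pi_j\ge0,\ \pi_i+\pi_j\le m_i\}\cup\big(\{0\}\times[0,m_j]\big).$$
Its convex hull has vertices $(0,0)$, $(m_i,0)$ and $(0,m_j)$. The limiting shaped objective is uniquely maximized by placing mass $m_y$ on $y$, while mass $m_x$ on $x$ is also feasible. The limiting distortion is thus at least
$$\frac{m_xf_x}{m_yf_y}=\frac{\kappa}{1+\delta}\cdot\frac{\psi(t)}t\cdot\frac{g(s)}{\psi(s)}.$$
Let $\delta\downarrow0$ and take the supremum over $s\ne t$. By continuity, this gives $\Xi(\psi)$ after division by $\kappa$. □

## C Proof of Theorem 8

**The instance.** Fix $p\in(1/2,1)$ and $d>0$, and let $\beta\to\infty$. Put $n=\lfloor\sqrt\beta\rfloor$ and $G=\sqrt n$. The table lists reference masses and base values of $\beta u$.

| Alternative | Mass | Mild user (probability $p$) | Sharp user (probability $1-p$) |
|---|---|---|---|
| $b$ | remainder | $0$ | $0$ |
| $y$ | $n^{-3}$ | $0$ | $0$ |
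| $c_k$, $1\le k\le n$ | $n^{-10}$ | $G+kd$ | $(k+1)G$ |
| $h$ | $n^{-8}$ | $2G+nd$ | $(n+2)G$ |
| $x$ | $e^{-G}$ | $3G+nd$ | $G$ |

Independently of type, with probability $1/\beta$, add a bonus $\beta-(n+2)G$ to every entry except that of $b$. For large $\beta$, all entries lie in $[0,\beta]$. We have
$$\beta f_y=1-o(1),\qquad \beta f_x=pnd+O(G). \tag{12}$$

**The fitted ranking.** All users agree weakly on the order $b,y,c_1,\dots,c_n,h$. By (3), the rewards are nondecreasing in this order, and $r_b=0$. Comparisons of $h$ with itself give $\ell_h\ge n^{-8}/2$. On the other hand, for large $\beta$,
$$\ell_x\le(1-p)(n^{-8}+n^{-9})+2e^{-G}<n^{-8}/2.$$
So $x$ is the unique reward maximizer. Write $M=r_x$.

Only users with the bonus distinguish $y$ from $b$. For these users, $0<\ell_0^u-\ell_y^u\le1-\mu_b/2$. Also $\ell_0-\ell_y\ge\mu_b[\sigma(r_y)-1/2]$ and $\mu_b\to1$. Hence
$$0<r_y\le(2+o(1))/\beta. \tag{13}$$

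**The fitted chain is stretched.** Define $\Phi(t)=\sum_{k\ge1}k\,\sigma(-kt)$. This is a continuous decreasing bijection of $(0,\infty)$, with $\Phi(0)=\infty$. Riemann sums give
$$t^2\Phi(t)\longrightarrow\int_0^\infty s\,\sigma(-s)\,ds\in(0,\infty)\qquad(t\downarrow0). \tag{14}$$

By (3) and (5), $W_r(A)=\mathbb E_uW_{\beta u}(A)$ for every set $A$. Sum this identity over $A=\{c_{j+1},\dots,c_n,h\}$ for $1\le j<n$. The pair $(c_i,c_{i+k})$ is separated $k$ times. Apart from chain pairs judged by mild users, every separated pair either involves $x$ or has a utility gap of at least $G$ in favor of $A$. Such pairs contribute at most $2e^{-G}$ per set. Keeping only chain pairs on the fitted side, we obtain
$$\sum_{k=1}^{n-1}k\sum_{i=1}^{n-k}\sigma(r_{c_i}-r_{c_{i+k}})\le pn\,\Phi(d)+2n^{21}e^{-G}.$$

The gaps $r_{c_{i+k}}-r_{c_i}$ are nonnegative, and their sum over $i$ is at most $kM$. The map $t\mapsto\sigma(-t)$ is convex and decreasing on $[0,\infty)$. The inner sum is therefore at least $(n-k)\,\sigma(-kM/(n-k))$.

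If $M/n\to t<\infty$ along a subsequence, dividing by $n$ and applying Fatou's lemma gives $\Phi(t)\le p\Phi(d)$. Together with (12), this yields
$$\liminf_{\beta\to\infty}\frac M{\beta f_x}\ge\Lambda:=\frac{\Phi^{-1}(p\,\Phi(d))}{pd}. \tag{15}$$
By (14), $\Lambda\to p^{-3/2}$ as $d\downarrow0$, and $p^{-3/2}\to2\sqrt2$ as $p\downarrow1/2$. The point mass on $x$ is reward-monotone, so the first claim of Theorem 8 follows.

**A divergence for one instance.** Let $\varphi_0$ be a fixed convex function that vanishes on $[0,1]$ and has constant slope $S\ge2$ on $[\gamma,\infty)$, for some $\gamma\ge1$. Define
$$K=\Big(1-\frac1n\Big)\frac M{r_y},\qquad \varphi(t)=\varphi_0(t)+(K-1)S\,(t-n^3)_+ .$$
By (12), (13) and (15), $K\to\infty$. For large $\beta$, the convex function $\varphi$ has slope $S$ on $(\gamma,n^3)$ and its maximal slope $KS$ beyond $n^3$.

Let $\tau\in[1/S,S/2]$. Since $n^3\mu_y=1$, moving mass $\tau/S$ from $b$ to $y$ is feasible. Thus
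$$\beta V\ge(1-o(1))\,\tau/S. \tag{16}$$
Every reward maximizer $q$ satisfies three bounds.

1. We have $q_j\le n^3\mu_j$ for all $j\ne x$. Otherwise, moving a little mass from $j$ to $x$ raises the reward without raising the divergence.
2. We have $q_y\le\gamma\mu_y$. Otherwise some $j$ has $q_j<\mu_j$. Remove a small mass $\delta$ from $y$, give $\delta/K$ to $x$, and give the rest to $j$. The divergence does not rise. Since $r\ge0$, the reward rises by at least $\delta(M/K-r_y)>0$.
3. Feasibility gives $q_x\le n^3\mu_x+\tau/(KS)$.

These bounds, with (12), (13) and (15), imply
$$\beta\,\mathbb E_qf\le\beta n^3\big(n^{-9}+n^{-8}+e^{-G}\big)+\gamma n^{-3}+\frac{\tau\,\beta f_x}{KS}\le O(n^{-3})+\frac\tau S\cdot\frac2\beta\Big(\frac1\Lambda+o(1)\Big).$$
Now $n^{-3}=o(1/\beta)$ and $\kappa\sim\beta/2$. Comparing with (16), we obtain
$$\mathrm{dist}/\kappa\ge\Lambda-o(1),\qquad\text{uniformly over }\tau\in[1/S,S/2]. \tag{17}$$

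**One divergence for all instances.** Choose $(p_i,d_i)$ with $\Lambda_i\to2\sqrt2$, and start from $\varphi_0(t)=2(t-1)_+$. At stage $i$, apply the preceding construction to the function produced at stage $i-1$. Choose $\beta_i\ge i$ so large that the error in (17) is below $1/i$, that $K\ge2$, and that $n^3$ exceeds $1/\min_j\mu_j$ for every earlier instance.

The breakpoints tend to infinity, so the functions converge to a finite convex $\varphi$ with $\varphi(1)=0$. Later stages do not change the divergence of any policy in an earlier instance. The slope $S$ at least doubles at each stage, so every fixed $\tau\in(0,\infty)$ eventually lies in $[1/S,S/2]$. Inequality (17) along $\beta_i$ completes the proof. □

## D An Inflated Reward on a Single Alternative

Theorem 1(b) fails for every constant if monotonicity is dropped. Fix a large $\beta$. Let $u_b=0$ and $u_h=1$ for all users, with $\mu_h=1/\beta$. Let $\beta u_x$ equal $\beta$ with probability $1/\beta$ and $3\log\beta$ otherwise. Send $\mu_x\downarrow0$, giving the remaining mass to $b$.

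We have $r_b=0$, and (1) gives $r_h\to\beta$. In the limit, equation (3) for $x$ implies
$$\frac1\beta\,\sigma(\beta-r_x)\le\ell_x\le\frac1{\beta^3}+\frac1\beta\Big(1-\frac1{2\beta}\Big).$$
Hence $\sigma(r_x-\beta)\ge\frac1{2\beta}-\frac1{\beta^2}$, so $r_x\ge\beta-O(\log\beta)$. Meanwhile $\beta f_x\le1+3\log\beta$. The point mass on $x$ therefore overstates its scaled utility by a factor $\Omega(\beta/\log\beta)$.
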